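\documentclass[final]{siamltex}

\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{asmp}[thm]{Assumption}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\prox}{\mathrm{prox}}

\title{A Lower Bound on the Proximal Incremental Aggregated Gradient Method with Adaptive Deterministic Orders and Bounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The proximal incremental aggregated gradient (PIAG) method minimizes a strongly convex average of $m$ smooth convex functions in $\order(QK\log(1/\epsilon))$ iterations, where $Q$ is the condition number and $K$ bounds the delays. We ask whether this can be improved by choosing the next component adaptively, using everything observed so far. For one component per iteration, a constant step size and $K=\order(m)$, we show that it cannot: when $Q/m$ exceeds a constant, every deterministic rule needs $\Omega(QK\log(1/\epsilon))$ iterations on some problem of sufficiently large dimension. This exceeds the lower bound known for general deterministic methods by a factor of order $\sqrt{Q}$. The result extends to larger $K$ and to adaptive step sizes that vary by a factor of at most $\Lambda$, with constants that are quasi-polynomial in $\Lambda K/m$.
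\end{abstract}

\section{Introduction}
Let $f_1,\dots,f_m:\Real^n\to\Real$ be smooth convex functions and let $r$ be a proper closed convex function. The problem of interest is
\begin{equation}\label{eq:goal}
  \min_{x\in\Real^n} F(x)\triangleq f(x)+r(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x).
\end{equation}
The PIAG method evaluates all component gradients at $x_0$. At each iteration $k\geq1$ it \emph{refreshes} one component $i_k$, i.e., it replaces the stored gradient of $f_{i_k}$ by $\nabla f_{i_k}(x_k)$. The iterates are
\begin{equation}\label{eq:piag}
  x_{k+1}=\prox_r^{\eta_k}(x_k-\eta_k g_k),\qquad g_k\triangleq\frac1m\sum_{i=1}^m\nabla f_i(x_{\tau_{i,k}}),\qquad k\geq0,
\end{equation}
where $\tau_{i,k}$ is the last iteration up to $k$ at which $\nabla f_i$ was evaluated, and $\prox_r^\eta(y)$ minimizes $\frac12\norm{x-y}^2+\eta r(x)$. We write $x^*$ for the solution of \eqref{eq:goal} and $F_k\triangleq F(x_k)-F(x^*)$.

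Vanli, G\"urb\"uzbalaban and Ozdaglar \cite{vgo} proved that if the delays $k-\tau_{i,k}$ are at most $K$, then a suitable constant step size gives
\begin{equation}\label{eq:upper}
  F_k\leq\Big(1-\frac{1}{49Q(K+1)}\Big)^kF_0,
\end{equation}
where $Q$ is the condition number. The constant was improved in \cite{fj}, and a short proof of a rate of the same order for $r=0$ appears in \cite{zhm}. Since $K+1\geq m$, these results guarantee at best $\order(mQ\log(1/\epsilon))$ iterations, which is the cost of gradient descent. In contrast, if $r=0$ and the $i_k$ are independent and uniform, the method is SAG, whose rate in expectation is $1-\Omega(1/(m+Q))$ \cite{sag}. Experiments in \cite{sag,finito} indicate that the non-random orders tried there do not tolerate the large step sizes behind this rate.

A deterministic order need not be fixed in advance, however. It can use the observed gradients and iterates to decide which component is most out of date, an idea used for example in lazily aggregated gradient methods \cite{lag}. It can also return at once to a component that starts an oscillation. The lower bounds known to us leave room for such rules. Woodworth and Srebro \cite{ws} showed that all deterministic methods need $\Omega(m\sqrt{Q}\log(1/\epsilon))$ component evaluations. This bound is attained by the accelerated gradient method, so any stronger bound must use the form of \eqref{eq:piag}. The bound $\Omega(K\sqrt{Q}\log(1/\epsilon))$ of \cite{ass}, and the bounds for delayed momentum methods in \cite{dream}, concern a fixed delay that the method does not control.

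In this paper, we bound the complexity of PIAG from below for all deterministic adaptive rules with delays at most $K$. The rule may also choose the step sizes adaptively within an interval $[\eta,\Lambda\eta]$. Define
\begin{equation}\label{eq:H}
  \kappa\triangleq\frac{\Lambda(K+1)}{m},\qquad H\triangleq\exp\big(C\log^6(2\kappa)\big),
\end{equation}
where $C$ is an absolute constant. We prove that if $Q\geq Hm$ and $\epsilon<1/8$, then every such rule needs at least $mQ\log(1/\epsilon)/H$ iterations to reach $F_k\leq\epsilon F_0$ on some problem with $r=0$. Thus \eqref{eq:upper} is optimal up to a constant when $\kappa$ is bounded. If $\kappa$ is polylogarithmic in $m$, the bound is $m^{1-o(1)}Q\log(1/\epsilon)$. The latter case includes the delays that SAG has, with high probability, over polynomially many iterations \cite{zhm}.

The proof builds the components while the method runs. As in \cite{ws}, we hide new terms in components that have not been refreshed recently. Here these terms push the iterate in a new direction, and the iterate overshoots unless the same components are refreshed again soon. An adaptive rule can do this at any given time scale. The delay bound prevents it from doing so at many time scales at once, and at a neglected scale the overshoots compound.

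The dimension of our examples grows with the number of iterations, and $C$ is very large. We do not know whether the dependence of $H$ on $K/m$ can be removed. Some restriction on the step sizes is necessary. If zero steps are allowed and $r=0$, then cyclic PIAG can reproduce gradient descent with the silver step sizes of \cite{silver}, which replace $Q$ by $Q^{0.787}$.

\section{Assumptions}
Fix $m\geq2$ and $L\geq\mu>0$, and let $Q=L/\mu$. An \emph{instance} is a problem \eqref{eq:goal} that satisfies the next two assumptions, together with a starting point $x_0$ in the domain of $r$. This is the setting of \cite{vgo} with equal smoothness constants.

\begin{asmp}\label{asmp:smooth}\textbf{(Smooth Components)}
Every $f_i$ is convex, and $\nabla f_i$ is $L$-Lipschitz on $\Real^n$.
\end{asmp}

\begin{asmp}\label{asmp:conv}\textbf{(Strong Convexity)}
The average $f$ is $\mu$-strongly convex, and $r$ is proper, closed and convex, with a subgradient at each point of its domain.
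\end{asmp}

A \emph{rule} is a way of choosing $i_k$ and $\eta_k$ that satisfies the next three assumptions on every instance.

\begin{asmp}\label{asmp:rule}\textbf{(Deterministic Choices)}
Evaluating component $i$ at $x_k$ reveals $f_i$ on an arbitrarily small neighborhood of $x_k$, and in particular its value and gradient. The index $i_k$ is a function of what was revealed before iteration $k$. The step size $\eta_k$ may also depend on what is revealed at iteration $k$.
\end{asmp}

\begin{asmp}\label{asmp:step}\textbf{(Comparable Step Sizes)}
There are parameters $\eta>0$ and $\Lambda\geq1$, fixed in advance, such that $\eta\leq\eta_k\leq\Lambda\eta$ for all $k$.
\end{asmp}

\begin{asmp}\label{asmp:delay}\textbf{(Bounded Delay)}
We have $k-\tau_{i,k}\leq K$ for all $i$ and $k$.
\end{asmp}

A rule may know $m,K,L,\mu$ and $\epsilon$, and its memory and computation are unlimited. It cannot inspect a component without refreshing it. The constant step size of \cite{vgo} is the case $\Lambda=1$.

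We set $N\triangleq K+1$. By Assumption \ref{asmp:delay}, any $N$ consecutive terms of $i_1,i_2,\dots$ contain all $m$ indices, so $\kappa\geq1$. The \emph{duration} of a set of iterations is the sum of their step sizes. Any $N$ iterations have duration at most $\kappa m\eta$.

\section{Main Result}
We treat small, large and intermediate step sizes separately. All of our instances have $r=0$. For small step sizes, a scalar quadratic is enough.

\begin{lem}\label{lem:slow}
Let $n=1$ and $f_i(x)=\frac\mu2(x-x^*)^2$ for all $i$. If $\beta\triangleq\Lambda\eta\mu\leq\frac1{4N}$, then every rule gives $F_k\geq(1-2\beta)^{2k}F_0$.
\end{lem}

\begin{proof}
We may assume $x^*=0<x_0$. Suppose that $(1-2\beta)x_j\leq x_{j+1}\leq x_j$ for all $j<k$. Then $0<x_{\tau_{i,k}}\leq(1-2\beta)^{-K}x_k\leq2x_k$, so the same inequalities hold for $j=k$.
\end{proof}

For large step sizes, we average the logarithm of the residual polynomial over a range of curvatures. We use the following fact: there is an absolute constant $c_0\geq1$ such that
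\begin{equation}\label{eq:int}
  \int_a^b\log|1-t|\;t^{-5/4}\,dt\geq-c_0\,b^{-1/4}\qquad\text{for all }0<a<b.
\end{equation}
Indeed, the integrand is negative on $(0,2)$ and positive on $(2,\infty)$, so the integral is at least $\min\{0,I(b)\}$, where $I(b)$ is the integral over $(0,b)$. The function $I$ is bounded below. It is positive for large $b$, because substituting $t\mapsto1/t$ on $(1,\infty)$ and expanding the logarithm gives
\[
  I(\infty)=16-\sum_{j\geq1}\Big(\frac1{j(j-1/4)}+\frac1{j(j+1/4)}\Big)>0.
\]

\begin{lem}\label{lem:large}
Let $G\triangleq(4c_0\kappa)^4$, and suppose that $Q\geq Gm$ and $\eta\geq16G/L$. Then, for every $T$, there is an instance on which every rule gives $F_k\geq F_0/2>0$ for all $k\leq T$.
\end{lem}

\begin{proof}
Let $\nu$ be the probability measure on $[L/G,L]$ with density proportional to $h^{-5/4}$. Let $h_0,\dots,h_T$ and $\omega_0,\dots,\omega_T>0$ be its Gauss quadrature nodes and weights, which integrate polynomials of degree at most $2T$ exactly. On $\Real^{m(T+1)}$, define
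\[
  f_i(x)=\frac12\sum_{l=0}^T h_l\,x(i,l)^2,\qquad x_0(i,l)=\sqrt{2\omega_l/h_l}.
\]
This is an instance since $L/(Gm)\geq\mu$, and $F_0=1$.

Fix $1\leq k\leq T$. The evaluation times of component $i$ split $\{0,\dots,k-1\}$ into intervals of at most $N$ iterations. Over all $i$, there are at most $k+m$ intervals. An interval of duration $d$ multiplies $x(i,l)$ by $1-h_ld/m$. Let $P_i(h)$ be the product of $1-hd/m$ over the intervals of component $i$. Then $F_k=\frac1m\sum_i\int P_i^2\,d\nu$, and Jensen's inequality yields
\begin{equation}\label{eq:jensen}
  \log F_k\geq\frac2m\sum_{\text{intervals}}\int\log|1-hd/m|\,d\nu(h).
\end{equation}
The normalizing constant of $\nu$ is at least $2(L/G)^{-1/4}$. By \eqref{eq:int}, each integral in \eqref{eq:jensen} is therefore at least $-c_0G^{-1/4}/2=-1/(8\kappa)$. For $k\leq m$, this gives $\log F_k\geq-1/2$.

Now let $k>m$. The interval lengths add up to $mk$, and intervals with fewer than $m/4$ iterations account for at most $mk/2$ of this total. Hence at least $mk/(2N)\geq k/(2\kappa)$ intervals have $m/4$ or more iterations. For these, $hd/m\geq\eta L/(4G)\geq4$, so the integral exceeds $1$. The sum in \eqref{eq:jensen} is then at least $k/(2\kappa)-2k/(8\kappa)>0$.
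\end{proof}

The intermediate step sizes are the main case. Let $J=\lceil C_1\log(2\kappa)\rceil$, and define
\[
  A=2\cdot10^7J^3,\quad D=J^5,\quad U=4(8A)^D,\quad V=U^2,\quad \lambda=\frac1{24\sqrt{A(J+1)}},\quad\theta=\frac\lambda{20}.
\]
We take the absolute constant $C_1$ so large that, for every $\kappa\geq1$,
\begin{equation}\label{eq:J}
  \log(4\kappa)\leq J,\qquad\frac{24\kappa A}{2^J}\leq\frac1J,\qquad\frac{10^9}{J}\log_2\frac2\theta\leq\frac12,\qquad\max\{2G,\,2A\kappa,\,D,\,1/\theta\}\leq U.
\end{equation}
Since $\log U=\order(J^5\log J)$, we can choose $C$ in \eqref{eq:H} so that $H\geq U^{12}$. From here through Lemma \ref{lem:double}, we assume that
\begin{equation}\label{eq:mid}
  \frac{8U^2}{mL}\leq\eta<\frac{16G}{L},\qquad Q\geq U^{12}m.
\end{equation}
By \eqref{eq:J}, these conditions imply
\begin{equation}\label{eq:zeta}
  m\geq U,\qquad\zeta\triangleq4\kappa m\eta\mu\leq\frac{64\kappa G}{U^{12}}\leq\frac1{32V^5}.
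\end{equation}

We describe the order by its reuse distances, a notion from the analysis of caches \cite{mattson}. For $k\geq1$, let $\rho_k$ be the number of distinct indices refreshed strictly between the previous refresh of $i_k$ and iteration $k$. If $i_k$ has not been evaluated since iteration $0$, let $\rho_k=\infty$. The \emph{scales} are the integers
\[
  s_d=\lfloor2m/U\rfloor\,(8A)^d,\qquad d=0,\dots,D.
\]
They satisfy $s_0\geq m/U$ and $s_D\leq m/2$. At scale $s$, iteration $k$ is a \emph{miss} if $\rho_k\geq s$. A miss is \emph{warm} if $\rho_k<8As$ and \emph{cold} otherwise. In any interval of iterations, the first occurrence of every index after the first $s$ distinct ones is a miss. Therefore,
\begin{equation}\label{eq:distinct}
  \text{an interval with $M$ misses contains at most $M+s$ distinct indices.}
\end{equation}
In particular, any $N$ consecutive iterations contain at least $m/2$ misses.

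For $s=s_d$ with $d<D$, split the iterations $1,2,\dots$ into consecutive \emph{rounds}, each ending with its $3As$-th miss. Since $3As\leq m/2$, a round has at most $N$ iterations. A round is \emph{good} if it has at most $s/2$ warm misses and its duration is at most $2^Js\eta$. Otherwise it is \emph{bad}. The next lemma shows that at some scale almost all rounds are good.

\begin{lem}\label{lem:scale}
For every $k\geq N$, there is a scale $s_d$ with $d<D$ at which the number $q$ of rounds completed within iterations $1,\dots,k$ is at least $\lfloor k/N\rfloor$, and at most $10^9q/J$ of these rounds are bad.
\end{lem}

\begin{proof}
Let $M_d$ be the number of misses at scale $s_d$ in these iterations. Then
\[
  k\geq M_0\geq\dots\geq M_D\geq\lfloor k/N\rfloor\frac m2\geq\frac{km}{4N},
\]
so $M_0/M_D\leq4\kappa$. Hence there is $d<D$ with $M_{d+1}\geq(4\kappa)^{-1/D}M_d\geq(1-J/D)M_d$. Let $s=s_d$. We have $q\geq\lfloor k/N\rfloor\geq1$ and thus $M_d\leq6Asq$.

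The number of warm misses is $M_d-M_{d+1}\leq6AsqJ/D$, so at most $12AJq/D$ rounds have more than $s/2$ of them. The total duration is at most $\Lambda\eta k\leq4\kappa\eta M_d\leq24\kappa As\eta q$, so at most $24\kappa Aq/2^J\leq q/J$ rounds have duration above $2^Js\eta$. The two counts add up to at most $10^9q/J$.
\end{proof}

We now construct the instance for a given rule and a given number $T$ of iterations. Each scale $s_0,\dots,s_{D-1}$ has its own coordinates, and the construction below is carried out for all these scales simultaneously. We fix one scale $s$ and omit it from the notation.

\smallskip\noindent\textbf{Coordinates.}
The coordinates of the scale form blocks $p=0,1,\dots,T$. Block $0$ is spanned by a single basis vector $u_0$. Block $p\geq1$ is spanned by basis vectors $u_{p,b,j}$, where $1\leq b\leq A$ and $0\leq j\leq J$. One further basis vector $u_*$ belongs to no scale. Let $c$ be the sum of $\sqrt D\,u_*$ and the vectors $u_0$ of all scales, so that $\norm{c}^2=2D$. We start with $x_0=0$ and
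\[
  f_i(x)=\frac\mu2\norm{x-c/\mu}^2\qquad\text{for all }i,
\]
and add nonnegative convex terms, called \emph{hinges}, as the rule runs.

\smallskip\noindent\textbf{Epochs.}
The rounds are grouped into consecutive \emph{epochs}. Epoch $p$ has a \emph{push} $z^p_k$, a vector in block $p$ whose coordinates are nonnegative and nondecreasing in $k$. Epoch $0$ consists of iteration $0$ and the first round, and $z^0_k=(\sum_{l<k}\eta_l)u_0$. Suppose that epoch $p-1$ has ended, and that its last round consists of the iterations $a_p,\dots,a_p'-1$. We define
\[
  R_p=\big\|z^{p-1}_{a_p'}-z^{p-1}_{a_p}\big\|,\qquad e_p=\frac{z^{p-1}_{a_p'}-z^{p-1}_{a_p}}{R_p},\qquad\ell_p=\frac{R_p}8+\max_{0\leq l<a_p}\ip{e_p}{x_l},\qquad w_p=\frac{\lambda R_p}8.
\]
Thus $R_pe_p$ is the push accumulated in that round. We also set $R_0=s\eta$.

\smallskip\noindent\textbf{Hinges.}
An iteration $k$ of epoch $p$ is \emph{new} if $i_k$ was last evaluated before iteration $a_p$. The components refreshed at the first $2s$ new iterations form batch $1$, the next $2s$ form batch $2$, and so on up to batch $A$. Let $\psi(t)=\int_0^t\min\{\max\{t',0\},1\}\,dt'$ and $\Delta_j=2^js\eta$. When a component joins batch $b$, and before it is evaluated, we add to it the hinges
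\begin{equation}\label{eq:hinge}
  \varphi_{p,b,j}(x)=\frac{m\,w_p^2}{s\Delta_j}\;\psi\bigg(\frac{\lambda(\ip{e_p}{x}-\ell_p)-\ip{u_{p,b,j}}{x}}{w_p}\bigg),\qquad j=0,\dots,J.
\end{equation}
Let $\pi_{p,b,j}(x)\in[0,1]$ be the value of $\psi'$ at the argument in \eqref{eq:hinge}. The hinge is \emph{saturated} at $x$ if $\pi_{p,b,j}(x)=1$. The push is defined for all $k$ by $z^p_0=0$ and
\begin{equation}\label{eq:push}
  \ip{u_{p,b,j}}{z^p_{k+1}-z^p_k}=\frac{\eta_kw_p}{s\Delta_j}\sum_i\pi_{p,b,j}(x_{\tau_{i,k}})\;\in\Big[0,\frac{2\eta_kw_p}{\Delta_j}\Big],
\end{equation}
where the sum is over the components that have joined batch $b$ of epoch $p$ by iteration $k$.

\smallskip\noindent\textbf{End of an epoch.}
Epoch $p\geq1$ ends with its $t$-th round, where $t$ is the first index for which the increment of $z^p$ over that round has norm at least $\theta R_p/t^2$. Consequently, $\norm{z^p}<2\theta R_p$ at the end of any of its earlier rounds.

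\smallskip
The following lemma shows that this procedure describes a run of the rule on one fixed instance.

\begin{lem}\label{lem:valid}
The functions obtained after iteration $T$ form an instance. On this instance, the rule produces the same indices, step sizes and iterates up to iteration $T$ as it did during the construction.
\end{lem}

\begin{proof}
A component that receives $\varphi_{p,b,j}$ has previously been evaluated only at points $x_l$ with $l<a_p$. At these points block $p$ is zero and $\ip{e_p}{x_l}<\ell_p$, so the hinge vanishes near each of them. No earlier answer is changed, which proves the second claim.

Every $f_i$ is $\mu$-strongly convex. The Hessian of a hinge is almost everywhere at most
\[
  \frac{m}{s\Delta_j}(\lambda e_p-u_{p,b,j})(\lambda e_p-u_{p,b,j})^\top\preceq\frac{2m}{s_0^2\eta}\big(\lambda^2e_pe_p^\top+u_{p,b,j}u_{p,b,j}^\top\big).
\]
A component receives at most $J+1$ hinges per epoch and scale, and $\lambda^2(J+1)\leq1$. The vectors $u_{p,b,j}$ are orthonormal. So are the vectors $e_p$, since they lie in different blocks. By \eqref{eq:mid}, the Lipschitz constant of $\nabla f_i$ is therefore at most $\mu+4m/(s_0^2\eta)\leq\mu+4U^2/(m\eta)\leq L$.
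\end{proof}

In particular, Assumptions \ref{asmp:step} and \ref{asmp:delay} hold during the construction. All statements below refer to iterations up to $T$. Let $x^p_k$ be the part of $x_k$ in block $p$. Summing \eqref{eq:piag} and using \eqref{eq:hinge} and \eqref{eq:push}, we obtain
\begin{equation}\label{eq:decomp}
  x^p_k=z^p_k-\lambda\big\|z^{p+1}_k\big\|_1\,e_{p+1}-\xi^p_k,\qquad\xi^p_k\triangleq\mu\sum_{l<k}\frac{\eta_l}m\sum_{i=1}^mx^p_{\tau_{i,l}}.
\end{equation}
The middle term is the reaction of the next epoch's hinges, and it is zero until that epoch starts. The next lemma controls this term and $\xi^p_k$.

\begin{lem}\label{lem:epoch}
The following hold for every epoch $p\geq1$ and every iteration $k$ in it.
\begin{enumerate}
\item[(a)] If $\|z^p_k\|\leq3R_p$ and $\ip{u_{p,b,j}}{z^p_k}\leq2w_p$, then $\varphi_{p,b,j}$ is saturated at $x_k$.
\item[(b)] We have $\norm{x_k}\geq R_p/2$.
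\item[(c)] The epoch ends no later than the round in which its first batch is completed, and it has at most $2N$ iterations.
\end{enumerate}
\end{lem}

\begin{proof}
Epoch $0$ has at most $N+1\leq2N$ iterations, so by induction we may assume that epoch $p-1$ has at most $2N$ iterations. We first prove (a) and (b) when $k$ is among the first $2N$ iterations of epoch $p$.

The iterations from the start of epoch $p-1$ to $k$ have duration at most $4\kappa m\eta$. Summing \eqref{eq:push} over $b$ and $j$ gives, for $p'\in\{p-1,p\}$,
\[
  \big\|z^{p'}_k\big\|_1\leq4\kappa m\eta\cdot\frac{4Aw_{p'}}{s\eta}\leq2A\kappa UR_{p'}\leq VR_{p'}.
\]
For $p'=0$, the final bound follows directly from the definition of $z^0$. In particular, $R_p\leq VR_{p-1}$. Moreover, epoch $p-1$ has at most $2N/(3As)\leq V$ rounds, so $R_p\geq\theta R_{p-1}/V^2\geq R_{p-1}/V^3$. For $p=1$, this holds because $R_1\geq R_0$.

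Let $X=\max_{l\leq k}\|x^{p'}_l\|$. Block $p'$ is zero before epoch $p'$, so $\|\xi^{p'}_l\|\leq\zeta X$ for $l\leq k$. By \eqref{eq:decomp}, we have $X\leq2V^2R_{p'}+\zeta X$. With \eqref{eq:zeta}, this gives $\|\xi^{p'}_l\|\leq4\zeta V^2R_{p'}\leq R_{p'}/(8V^3)$, and hence
\begin{equation}\label{eq:xi}
  \big\|\xi^{p-1}_l\big\|\leq R_p/8,\qquad\big\|\xi^p_l\big\|\leq w_p\qquad\text{for all }l\leq k.
\end{equation}

The coordinates of $e_p$ are nonnegative, so $\ip{e_p}{z^{p-1}_l}$ is nondecreasing in $l$. Let $y$ be its value at $l=a_p$. By \eqref{eq:decomp} and \eqref{eq:xi}, we have $0\leq\ell_p\leq y+R_p/4$. Suppose that $\|z^p_k\|\leq3R_p$. Then $\lambda\|z^p_k\|_1\leq3\lambda\sqrt{A(J+1)}\,R_p=R_p/8$, and so
\begin{equation}\label{eq:level}
  \ip{e_p}{x_k}\geq(y+R_p)-\frac{R_p}8-\frac{R_p}8\geq\ell_p+\frac{R_p}2.
\end{equation}
Under the hypothesis of (a), the numerator in the argument of $\psi$ in \eqref{eq:hinge} is thus at least $4w_p-2w_p-w_p=w_p$. This proves (a). Part (b) follows from \eqref{eq:level} if $\|z^p_k\|\leq3R_p$, and from $\|x^p_k\|\geq\|z^p_k\|-w_p$ otherwise.

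We turn to (c). By \eqref{eq:distinct}, at least $m-3As-s\geq2s$ components were not refreshed in the last round of epoch $p-1$. Unless epoch $p$ ends earlier, its first batch is therefore completed within $N$ iterations, and the round in which this happens ends within $2N$ iterations. Suppose that the epoch continues after this round. Then $\norm{z^p}<2\theta R_p<w_p$ up to the end of the round, and by (a) all hinges of the epoch are saturated at all of its iterations so far. After the first $s$ members of batch $1$ have joined, the batch needs at least $s$ more iterations to fill. By \eqref{eq:push}, in these iterations the coordinate of $z^p$ along $u_{p,1,0}$ grows by at least $s\eta\cdot s\cdot w_p/(s\Delta_0)=w_p$, which is a contradiction. This proves (c), and hence (a) and (b) for the whole epoch.
\end{proof}

The next lemma is the key step. In a good round, some batch is formed quickly and a quarter of it is then left alone for much longer.

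\begin{lem}\label{lem:double}
If a round of epoch $p\geq1$ is good, then the epoch ends with this round and $R_{p+1}\geq2R_p$.
\end{lem}

\begin{proof}
It is enough to show that the increment of $z^p$ over the round has norm at least $2R_p$. Suppose otherwise. Then $\norm{z^p}\leq3R_p$ throughout the round.

By Lemma \ref{lem:epoch}(c), the earlier rounds of the epoch contain fewer than $2s$ new iterations. By \eqref{eq:distinct}, the number of distinct indices from iteration $a_p$ to the end of the present round is therefore less than $2(3As+s)+2s\leq8As$. It follows that every cold miss of the round is new. There are at least $3As-s/2\geq2As$ cold misses, so batches $2,\dots,A$ are formed entirely within the round.

For $2\leq b\leq A$, let $k_b$ be the iteration at which batch $b$ receives its first member, and let $\sigma_b$ be the duration of the iterations from $k_b$ to the end of the round. We have $2s\eta\leq\sigma_A\leq\sigma_2\leq2^Js\eta$. Hence some $b\in\{2,\dots,A-1\}$ satisfies
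\[
  \frac{\sigma_b}{\sigma_{b+1}}\leq2^{J/(A-2)}\leq1+\frac{2J}A.
\]
The difference $\sigma_b-\sigma_{b+1}$ lies between $2s\eta$ and $2^Js\eta$, so there is $j\leq J$ with
\begin{equation}\label{eq:match}
  \sigma_b-\sigma_{b+1}\leq\Delta_j\leq2(\sigma_b-\sigma_{b+1})\leq\frac{4J}A\,\sigma_{b+1}.
\end{equation}
Let $u=u_{p,b,j}$. By \eqref{eq:push} and \eqref{eq:match}, we have $\ip{u}{z^p_k}\leq2w_p$ for $k\leq k_{b+1}$. By Lemma \ref{lem:epoch}(a), just before iteration $k_{b+1}$, all $2s$ members of batch $b$ hold gradients taken at points where $\varphi_{p,b,j}$ is saturated.

At that moment, at least $s$ of these members are not among the $s$ most recently refreshed components. The next refresh of such a member is a miss. If it occurs in the present round, it is warm, because the round has fewer than $8As$ distinct indices. Since the round is good, at least $s/2$ of these members keep their stored gradients until it ends. By \eqref{eq:push} and \eqref{eq:match}, the increment of $\ip{u}{z^p}$ over the round is at least
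\[
  \sigma_{b+1}\cdot\frac{w_p}{s\Delta_j}\cdot\frac s2\geq\frac{Aw_p}{8J}=\frac{R_p}{1536J}\sqrt{\frac A{J+1}}\geq\frac{\sqrt{10^7}}{1536}\,R_p>2R_p.
\]
This contradicts our supposition.
\end{proof}

We can now state the main theorem. It shows that no rule makes reliable progress once its step sizes exceed $H/(mL)$.

\begin{thm}\label{thm}
Let $H$ be given by \eqref{eq:H} and let $Q\geq Hm$. Consider any rule satisfying Assumptions \ref{asmp:rule}--\ref{asmp:delay}.
\begin{enumerate}
\item[(a)] If $\eta\geq H/(mL)$, then for every $T$ there is an instance with $r=0$ on which $F_k\geq F_0/8>0$ for all $k\leq T$.
\item[(b)] For any $\eta>0$ and any $\epsilon\in(0,1/8)$, there is an instance with $r=0$ on which
\[
  F_k>\epsilon F_0\qquad\text{for all }k\leq\frac{mQ}H\log\frac1\epsilon.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We prove the conclusion of (a) under the weaker condition $\eta\geq8U^2/(mL)$. If $\eta\geq16G/L$, it follows from Lemma \ref{lem:large}. Otherwise \eqref{eq:mid} holds, and we use the instance of Lemma \ref{lem:valid}. The hinges are nonnegative and vanish at $x_0$, so
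\begin{equation}\label{eq:F0}
  F(x)\geq\frac\mu2\norm{x-c/\mu}^2,\qquad F_0\leq F(x_0)=\frac D\mu.
\end{equation}

First let $k\leq N/\zeta=1/(4\beta)$, where $\beta=\Lambda\eta\mu$. No hinge involves the coordinate $u_*$, so this coordinate is a separate problem of the kind in Lemma \ref{lem:slow}, with initial suboptimality $D/(2\mu)$. Hence $F_0>0$ and
\[
  F_k\geq(1-2\beta k)^2\,\frac D{2\mu}\geq\frac D{8\mu}\geq\frac{F_0}8.
\]

Now let $N/\zeta<k\leq T$. Apply Lemma \ref{lem:scale} to the iterations $1,\dots,k-1$. It gives a scale with $q\geq k/N-1$ completed rounds, of which $B\leq10^9q/J$ are bad. Consider an epoch $p\geq1$ of this scale. By Lemma \ref{lem:double}, only its last round can be good, and in that case $R_{p+1}\geq2R_p$. If instead it ends after $t$ bad rounds, then $R_{p+1}\geq\theta R_p/t^2\geq\theta^tR_p$. By \eqref{eq:J}, the epoch $p$ that contains iteration $k$ therefore satisfies
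\[
  R_p\geq2^{q-1}(\theta/2)^BR_1\geq2^{q/2-1}s_0\eta.
\]
Lemma \ref{lem:epoch}(b) now shows that the iterates grow exponentially:
\[
  \norm{x_k}\geq2^{k/(2N)-3}\,s_0\eta.
\]
We have $\mu s_0\eta\geq\zeta/(4\kappa U)\geq\zeta^2$ and $1/\zeta\geq32V^5$. Thus
\[
  \mu\norm{x_k}\geq\zeta^2\,2^{1/(2\zeta)-3}\geq1/\zeta\geq3\norm{c}.
\]
By \eqref{eq:F0}, we get $F(x_k)\geq4D/\mu$, and so $F_k\geq F(x_k)-F(x_0)\geq F_0$. This proves (a).

It also proves (b) when $\eta\geq8U^2/(mL)$. For smaller $\eta$, we have $\beta N=\kappa m\eta\mu<8\kappa U^2/Q\leq1/4$ and $8\beta<64\kappa U^2/(mQ)\leq H/(mQ)$. The instance of Lemma \ref{lem:slow} with $x_0\neq x^*$ then gives $F_k\geq e^{-8\beta k}F_0>\epsilon F_0$ for all $k$ in the stated range.
\end{proof}

Combining Theorem \ref{thm} with \eqref{eq:upper} shows that adaptivity gains at most a factor $\order(H)$ over the guarantee for the cyclic order.

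\begin{corr}\label{corr}
Let $K\geq m-1$, $\Lambda\geq1$, $Q\geq Hm$ and $\epsilon\in(0,1/8)$. Let $k_\epsilon$ be the least $k$ for which some rule satisfying Assumptions \ref{asmp:rule}--\ref{asmp:delay}, with any $\eta>0$, guarantees $\min_{j\leq k}F_j\leq\epsilon F_0$ on all instances of all dimensions. Then
\[
  \frac{mQ}H\log\frac1\epsilon\leq k_\epsilon\leq\Big\lceil49\,mQ\log\frac1\epsilon\Big\rceil.
\]
In particular, $k_\epsilon=\Theta(QK\log(1/\epsilon))$ if $K=\order(m)$ and $\Lambda=\order(1)$. If $K/m$ and $\Lambda$ are at most polylogarithmic in $m$, then $k_\epsilon\geq m^{1-o(1)}Q\log(1/\epsilon)$.
\end{corr}

\begin{proof}
The lower bound is Theorem \ref{thm}(b). The cyclic order has delays at most $m-1$, so the upper bound follows from \eqref{eq:upper}. In the two special cases, \eqref{eq:H} gives $H=\order(1)$ and $H=\exp(\order((\log\log m)^6))$, respectively.
\end{proof}

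\end{document}
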